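# Heated Descent: Dimension-Free Query Complexity for Noisy Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finding stationary points of a smooth nonconvex function on $\mathbb R^d$ from function values. For approximately $s$-sparse gradients, Qiu and Tong (2024) use $O(s\log\log\frac ds)$ exact queries per step. They ask whether noise can be tolerated and whether the cost can be lowered. We show that for bounded objectives **the dimension can be removed altogether, even with noise**. An $\varepsilon$-stationary point costs $O(s\varepsilon^{-2})$ exact queries, $O(s\varepsilon^{-4})$ two-point stochastic queries, or $O(s^2\varepsilon^{-6})$ queries with independent noise. For objectives that are only bounded below, $d$ enters through a term of lower order in $1/\varepsilon$, and we prove that under noise this term must be polynomial in $d$. The method also works **without any sparsity assumption**. Every bounded smooth function admits a dimension-free query bound for stationarity in $\ell_p$ for each $p>2$, while no such bound exists for $p=2$. In $\ell_\infty$, two values per Lipschitz sample achieve the rate of stochastic gradient descent, up to logarithms that do not involve $d$. The main tool splits a Gaussian finite-difference estimator into a gradient estimate of dimension-free variance and exactly isotropic Gaussian noise.

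**Table 1.** Total queries for $\varepsilon$-stationarity, with the remaining parameters fixed. The last four rows are stated for bounded $f$; Section 4 also covers unbounded $f$. The last row measures the gradient in $\ell_\infty$, the others in $\ell_2$.

| Method | Gradients | Oracle | Queries |
|---|---|---|---|
| Ghadimi & Lan (2013) | arbitrary | two-point stochastic | $d\,\varepsilon^{-4}$ |
| Balasubramanian & Ghadimi (2022) | exactly sparse | two-point stochastic | $\mathrm{poly}(s,\log d)\,\varepsilon^{-4}$ |
| Grapiglia & McKenzie (2025) | compressible | exact | $s\log d\cdot\varepsilon^{-2}$ |
| GraCe (Qiu & Tong, 2024) | approximately sparse | exact | $s\log\log\frac ds\cdot\varepsilon^{-2}$ |
| **Theorem 4.2** | approximately sparse | exact | $s\,\varepsilon^{-2}$ |
| **Theorem 4.2** | approximately sparse | two-point stochastic | $s\,\varepsilon^{-4}$ |
| **Theorem 4.2** | approximately sparse | independent noise | $s^2\varepsilon^{-6}$ |
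| **Theorem 4.3** | arbitrary | two-point stochastic | $\varepsilon^{-4}\log^3\frac1\varepsilon$ |

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is smooth, possibly nonconvex, and accessible only through exact or noisy values. General methods for such zeroth-order optimization (ZOO) use about $d$ queries to do the work of one gradient. High-dimensional ZOO asks when this factor can be avoided.

A leading approach assumes sparse gradients and recovers them by compressed sensing. It reduced the dependence on the dimension to $\log d$ (Wang et al., 2018; Cai et al., 2022). The GraCe estimator of Qiu and Tong (2024) reached $\log\log d$, and it only needs $s$ coordinates to carry a constant fraction of the squared gradient norm. However, GraCe relies on exact values. Its authors leave three questions open: noisy queries, lower bounds, and whether the cost per step can be reduced over a long run.

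Gradient recovery cannot eliminate $d$. Locating one heavy coordinate takes $\Omega(\log\log d)$ exact linear measurements (Price & Woodruff, 2013). Under unit Gaussian noise, Fano's inequality shows that identifying $j$ from values of $\sin x_j$ takes $\Omega(\log d)$ queries.

We propose *Heated Descent*, which never locates the heavy coordinates. It moves all coordinates in every step and lets the error of the gradient estimator play the role of thermal noise. Our contributions are the following.

- **A decomposition of the estimator.** After rounding, a Gaussian finite-difference estimator is the sum of an unbiased estimate of the smoothed gradient, with dimension-free variance, and isotropic Gaussian noise of known size (Lemma 3.2).
- **Dimension-free optimization under noise.** Under the sparsity assumption of Qiu and Tong, bounded objectives can be optimized at the rates of an $s$-dimensional problem. Under their original assumptions, the same holds for the leading term in $1/\varepsilon$ (Theorem 4.2).
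- **Guarantees without sparsity.** Stationarity in $\ell_p$ has dimension-free query complexity for bounded smooth functions whenever $p>2$ (Theorem 4.3).
- **Lower bounds.** If the objective is only bounded below, then $d^{\Omega(1)}$ noisy queries are necessary even for $s=3$ (Theorem 5.1). So the guarantee of GraCe, as stated, has no noisy analogue. The factor $s^2$ and the restriction $p>2$ are also necessary (Proposition 5.2).

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$. The letters $g$ and $\xi$, with or without decorations, denote standard Gaussian vectors in $\mathbb R^d$. We write $f_r(x)=\mathbb Ef(x+rg)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

Soft thresholding is $S_\theta(u)_i=\operatorname{sgn}(u_i)(|u_i|-\theta)_+$. Since $\|S_\theta(u)\|$ is the distance from $u$ to $[-\theta,\theta]^d$,
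$$\|S_{\theta+\theta'}(u+u')\|\le\|S_\theta(u)\|+\|S_{\theta'}(u')\|.\tag{1}$$

### 2.2 Assumptions

The first assumption is due to Qiu and Tong. It is in force only where we say so.

**Assumption 1 (Approximate gradient sparsity).** For some $\rho\in(0,1]$ and $s\in[d]$, and for all $x$,
$$\max_{|I|=s}\|\nabla_If(x)\|^2\ge\rho\|\nabla f(x)\|^2 .$$

The next two are in force throughout.

**Assumption 2 (Smoothness and lower boundedness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f_*=\inf f>-\infty$. The starting point is $0$, and $\Delta_0=f(0)-f_*$.

**Assumption 3 (Oracle).** A call submits two points $y,y'$ and counts as two queries. The oracle draws a fresh sample $\zeta$ and returns $\tilde f(y;\zeta)+\nu$ and $\tilde f(y';\zeta)+\nu'$. Given the past, the law of the answer depends only on $(y,y')$. Moreover:

- $\mathbb E\tilde f(\cdot;\zeta)=f$, and $\tilde f(\cdot;\zeta)-f$ is $\ell(\zeta)$-Lipschitz with $\mathbb E\ell(\zeta)^2\le\sigma_1^2$;
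- given $(y,y',\zeta)$, both $\nu$ and $\nu'$ have mean zero and fourth moment at most $\sigma_0^4$.

Exact queries correspond to $\sigma_0=\sigma_1=0$, the two-point stochastic model to $\sigma_0=0$, and independent noise to $\sigma_1=0$.

Our algorithm perturbs the starting point slightly. Let $\lambda$ have independent coordinates with density $\frac12e^{-|t|}$, and define the *perturbed gap*
$$\Delta(H)=\sup_{0\le r\le H}\mathbb Ef(H\lambda+rg)-f_* .$$
This is the only quantity through which $d$ can enter our upper bounds.

**Lemma 2.1.** *The following hold.*

(a) $\Delta(H)\le\sup f-f_*$.

(b) $\Delta(H)\le\Delta_0+\frac32LH^2d$.

(c) *If $f$ is $L_0$-Lipschitz, then $\Delta(H)\le\Delta_0+L_0H\sqrt{3d}$.*

(d) *If $\|\nabla f\|_1\le\sqrt s\|\nabla f\|$ everywhere, then $\Delta(H)\le2\Delta_0+CsLH^2\log^2(2d)$.*

## 3 Heated Descent

The method has a radius $H>0$, a parameter $\alpha\in(0,\frac12]$, and a horizon $T$. These determine a noise level, a step size and an inverse temperature:
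$$h=\sqrt\alpha\,H,\qquad\eta=\frac\alpha L,\qquad\beta=\frac\eta{h^2}=\frac1{LH^2}.$$

> **Algorithm 1: Heated Descent**
> 1. Set $x_1=H\lambda$.
> 2. For $t=1,\dots,T$, set $y_t=\mathrm{Step}(x_t)$ and draw $x_{t+1}$ from $p_{y_t}$, where
> $$p_y(x)\propto\exp\Big(-\frac{\|x\|_1}H-\frac{\|x-y\|^2}{2h^2}\Big).$$

Drawing from $p_y$ is a randomized soft thresholding and uses no queries. Its coordinates are independent, and each is a mixture of two truncated Gaussians.

Section 3.1 explains what Step must achieve, and Section 3.2 implements it. All proofs are in Appendix A.

### 3.1 The outer loop: large partial derivatives are rare

Let $F\ge f_*$ be $L$-smooth. It will be either $f$ or a smoothing of $f$. Ideally, $\mathrm{Step}(x)$ would sample from
$$\pi_x(y)\propto\exp\Big(-\beta F(y)-\frac{\|y-x\|^2}{2h^2}\Big).$$
Algorithm 1 would then be the proximal sampler of Lee et al. (2021), with a Laplace prior on the auxiliary variable. If Step instead has a positive, locally Lipschitz output density $q_x$, we measure its error by
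$$\delta(x,y)=\frac1\beta\nabla_y\log\frac{q_x(y)}{\pi_x(y)}=\frac1\beta\nabla\log q_x(y)+\nabla F(y)+\frac{y-x}\eta.\tag{2}$$

**Lemma 3.1.** *Suppose that all $y_t$ and $\delta_t=\delta(x_t,y_t)$ are square-integrable. Let $\Delta_F=\mathbb EF(x_1+hg)-f_*$. For every integer $k\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|S_{2kLH}(\nabla F(y_t))\|^2\le\frac{8L\Delta_F}{\alpha T}+\frac1T\sum_{t=1}^T\mathbb E\big[2^{-k}\|\nabla F(y_t)\|^2+12\|\delta_t\|^2\big].$$

The usual way to extract stationarity from a sampler is to integrate by parts against $\nabla F$. This produces the trace of the Hessian, which can be as large as $Ld$.

We integrate against $S_\theta(\nabla F)$ instead. Its divergence involves only the coordinates above the threshold, and their number is controlled by the same field at a slightly lower threshold. The resulting recursion gives the factor $2^{-k}$. The Laplace prior exerts a force of at most $LH$ on each coordinate, which the threshold absorbs. The chain is never required to mix.

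### 3.2 The step: estimation error as heat

Let $D$ be a finite difference in direction $g$. The estimator $Dg$ has second moment of order $d\,\mathbb ED^2$. Once $D$ is rounded, almost all of this is Gaussian noise.

**Lemma 3.2.** *Let $Q$ take values in $\{0\}\cup\{\pm2^j:j\in\mathbb Z\}$, with arbitrary dependence on $g$. Let $\zeta$ be independent of $g$, and suppose that $M^2=\mathbb E\big[(\mathbb E[Q^4\mid\zeta])^{1/2}\big]$ is finite. On an extension of the probability space there is a standard Gaussian $g'$, independent of $Q$, such that*
$$Qg=w+Qg',\qquad\mathbb Ew=\mathbb E[Qg],\qquad\mathbb E\|w\|^2\le20M^2 .$$

The algorithm observes neither $w$ nor $g'$. It does observe $Q$, so it knows how much noise it has injected and can raise the total to exactly $h^2$ per coordinate.

> **Algorithm 2: Step$(x)$ with minimum batch size $m_0$**
>
> For $m=m_0,2m_0,4m_0,\dots$, with fresh randomness each time:
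> 1. For $i\le m$, draw $g_i$ and call the oracle at $x+Hg_i$ and $x-Hg_i$. Let $D_i$ be the first answer minus the second, divided by $2H$.
> 2. Round $D_i$ at random, without bias, to one of the two adjacent signed powers of two. Call the result $Q_i$; zero stays zero.
> 3. Set $\Sigma=\frac{\eta^2}{m^2}\sum_iQ_i^2$. If $\Sigma\le h^2/3$, return
> $$y=x-\frac\eta m\sum_iQ_ig_i+\sqrt{h^2-\Sigma}\;\xi .$$

Write
$$G(x)^2=\mathbb E\|\nabla f(x+Hg)\|^2,\qquad V^2=L^2H^2+\sigma_1^2+\sigma_0^2/H^2 .$$

**Lemma 3.3.** *Let $F=f_{\sqrt{1-\alpha}H}$. For each $x$, the output $y$ of Algorithm 2 has a smooth positive density, and*
$$\mathbb E\|\delta(x,y)\|^2+\mathbb E\|\nabla F(y)-\nabla f_H(x)\|^2\le C\Big(\alpha G(x)^2+\frac{G(x)^2+V^2}{m_0}\Big).$$
*The expected number of queries is at most $C\big(m_0+\alpha\frac{G(x)^2+V^2}{L^2H^2}\big)$.*

## 4 Zeroth-Order Optimization with Heated Descent

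Run Algorithm 1 with the step of Algorithm 2. Output $\hat x=x_\tau+Hg$, where $\tau$ is uniform on $[T]$ and $g$ is fresh. The basic guarantee does not use sparsity.

**Theorem 4.1.** *Let $k=\lceil\log_2(1/\alpha)\rceil$ and $m_0\ge1/\alpha$. Then $\Gamma^2=\mathbb E\|\nabla f(\hat x)\|^2$ is finite, and for an absolute constant $C_0\ge1$,*
$$\mathbb E\|S_{4kLH}(\nabla f(\hat x))\|^2\le C_0\Big(\frac{L\Delta(H)}{\alpha T}+\alpha\Gamma^2+\frac{V^2}{m_0}\Big).$$
*The expected number of queries is at most $CT\big(m_0+\alpha\frac{\Gamma^2+V^2}{L^2H^2}\big)$.*

Thus the large coordinates carry only a small share of the gradient at $\hat x$. Under Assumption 1, this forces the whole gradient to be small.

**Theorem 4.2 (Approximately sparse gradients).** *Suppose Assumption 1 holds, and let $\varepsilon>0$. Set $\alpha=\frac{\rho}{16C_0}$, $k=\lceil\log_2(1/\alpha)\rceil$ and $H=\frac{\sqrt\rho\,\varepsilon}{16kL\sqrt s}$. Given $\Delta\ge\max\{\Delta(H),\varepsilon^2/L\}$, there are $T$ and $m_0$ for which $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ and the expected number of queries is*
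$$O\Big(\frac{sL\Delta}{\varepsilon^2}+\frac{sL\Delta\sigma_1^2}{\varepsilon^4}+\frac{s^2L^3\Delta\sigma_0^2}{\varepsilon^6}\Big).\tag{3}$$
*The hidden constant depends only on $\rho$ and is polynomial in $1/\rho$.*

Lemma 2.1 gives two consequences.

**Bounded objectives.** If $\sup f-\inf f\le\Delta$, then (3) holds in every dimension. This covers, for example, objectives that are probabilities or bounded losses.

**The original assumptions of Qiu and Tong.** They assume that $f$ is $L_0$-Lipschitz and bounded below. We may then take
$$\frac{L\Delta}{\varepsilon^2}=1+\frac{L\Delta_0}{\varepsilon^2}+\min\Big\{\frac ds,\ \frac{L_0}\varepsilon\sqrt{\frac ds}\Big\}.$$
With exact queries the total is $O(sL\Delta_0/\varepsilon^2+d)$. Over a long run, the cost per gradient-descent step is therefore $O(s)$. For exactly sparse gradients, Lemma 2.1(d) gives $L\Delta/\varepsilon^2=O(L\Delta_0/\varepsilon^2+\log^2(2d))$.

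We now drop Assumption 1.

**Theorem 4.3 (Arbitrary gradients).**

(a) *Fix $p\in(2,\infty]$ and suppose $\sup f-\inf f\le\Delta$. One can achieve $\mathbb E\|\nabla f(\hat x)\|_p^2\le\varepsilon^2$ with an expected number of queries that is polynomial in $L,\Delta,\sigma_0,\sigma_1,1/\varepsilon$ and independent of $d$.*

(b) *Suppose $\sigma_0=0$, every $\tilde f(\cdot;\zeta)$ is $L_0$-Lipschitz, and $\varepsilon\le L_0$. Given $\Delta\ge\max\{\Delta(\varepsilon/L),\varepsilon^2/L\}$, one can achieve $\mathbb E\|\nabla f(\hat x)\|_\infty^2\le\varepsilon^2$ with an expected number of queries*
$$O\Big(\frac{L\Delta L_0^2}{\varepsilon^4}\log^3\frac{2L_0}\varepsilon\Big).$$

Apart from the logarithm, (b) is the standard bound for SGD with access to $\nabla\tilde f$, which controls the Euclidean norm. Part (b) runs Algorithm 1 with a rejection step modeled on that of Gopi et al. (2022).

## 5 Lower Bounds

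The query bound of GraCe involves the objective gap only through $\Delta_0$. With noise, replacing $\Delta(H)$ by $\Delta_0$ costs a power of the dimension.

**Theorem 5.1.** *Fix $\rho\in(0,1)$. There are $c,C>0$, depending only on $\rho$, with the following property. Let $d\ge C$, and consider any randomized algorithm making at most $cd^{1/13}$ queries with independent $N(0,1)$ noise. There is a globally Lipschitz $f$ satisfying Assumptions 1 and 2 with $s=3$, $L\le C$ and $\Delta_0\le1$, for which the output obeys*
$$\mathbb P\big(\|\nabla f(\hat x)\|>\tfrac14\big)\ge\tfrac12 .$$

The Lipschitz constant of this instance is $O(d^{3/13})$. That constant does not appear in the query bound of GraCe, which solves the same instance with $O(\log\log d)$ exact queries.

We next discuss the three terms of (3). Every function of $s$ coordinates satisfies Assumption 1, and for such a function Lemma 2.1(b) holds with $s$ in place of $d$. Lower bounds in dimension $s$ therefore apply to our class.

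Xia and Yuan (2026) prove two such bounds on the expected number of queries for success probability $2/3$. Write $K=L\Delta/\varepsilon^2$ and assume $K\ge C$.

- If $s\ge CK\log(2+K)$, then $\Omega(sK)$ exact queries are needed.
- If $L\Delta\le L_0^2$ and $s\ge CK\log(2+KL_0^2/\varepsilon^2)$, then $\Omega(sKL_0^2/\varepsilon^2)$ queries are needed for samples whose Lipschitz constants have mean square at most $L_0^2$. This oracle satisfies Assumption 3 with $\sigma_1=2L_0$.

Hence the first two terms of (3) are optimal in these ranges. The third is optimal when $K$ is constant, by an Assouad argument in the style of Shamir (2013).

**Proposition 5.2.** *Consider $L$-smooth functions of $s$ coordinates with $\sup f-\inf f\le16\varepsilon^2/L$, queried with independent $N(0,\sigma_0^2)$ noise. Guaranteeing $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ requires $\Omega(s^2L^2\sigma_0^2/\varepsilon^4)$ expected queries in the worst case.*

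Taking $s=d$ shows that Theorem 4.3(a) fails at $p=2$.

## 6 Related Work

### 6.1 High-dimensional zeroth-order optimization

The sparse-gradient methods in Table 1 retain a dependence on $d$, as do those of Wang et al. (2018) and Cai et al. (2022). Liu and Yang (2021) assume a sparse minimizer instead.

A second line of work obtains dimension-free rates from bounds on the trace or effective rank of the Hessian (Yue et al., 2023; Malladi et al., 2023; see also Peng et al., 2026). Assumption 1 implies no such bound. For $0<\kappa<\frac12$, the function $(\kappa\sqrt{1+\|x\|^2}-x_1)_+^2$ is $O(1)$-smooth and satisfies Assumption 1 with $s=1$ and $\rho=1-4\kappa^2$. Its Hessian at the origin has trace at least $2\kappa^2d$.

### 6.2 Sampling

The entropy calculation in Lemma 3.1 follows analyses of the proximal sampler (Lee et al., 2021; Chen et al., 2022). Balasubramanian et al. (2022) proposed Fisher information as a notion of stationarity for sampling, and Chewi and Wibisono (2026) proved such guarantees for the proximal sampler. Gopi et al. (2022) implemented its inner step with few value queries in the Lipschitz convex setting.

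Counting gradient noise toward Langevin noise is also an established idea (Ahn et al., 2012; Das et al., 2023). Roy et al. (2022) and Jia and Ouyang (2026) connect zeroth-order updates with Langevin dynamics. To our knowledge, Lemma 3.2, the thresholded bound in Lemma 3.1, and their consequences for optimization are new.

### 6.3 Lower bounds for stationary points

Theorem 5.1 uses a hidden path in the plane, a device due to Vavasis (1993) and developed for randomized algorithms by Bubeck and Mikulincer (2020). A hidden path alone has a large initial gap. We attach a narrow cone that makes the gap constant but is almost invisible to noisy queries.

## 7 Concluding Remarks

Finding a stationary point is easier than recovering gradients. The former can have dimension-free query complexity in settings where the latter cannot. Three limitations remain.

- **The additive term.** For unbounded objectives with noise, and constant $s,L,\Delta_0,\varepsilon$, our bounds leave a gap between $d^{1/13}$ and $d$. With exact queries and an unbounded objective, GraCe can still be cheaper when $d$ is very large relative to $L\Delta_0/\varepsilon^2$.
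- **Optimality.** We establish tightness of (3) only in the ranges listed in Section 5.
- **Tuning.** The algorithm needs bounds on the problem parameters. We have not optimized its constants or tested it empirically.

## Appendix A. Proofs

### A.1 Preliminaries

We use the following classical facts (Talagrand, 1996; Bakry et al., 2014).

**(F1)** Let $\pi\propto e^{-U}$, where $U-\|\cdot\|^2/(2v)$ is convex. For every probability measure $\mu$,
$$W_2^2(\mu,\pi)\le2v\,\mathrm{KL}(\mu\|\pi).$$
In particular, the squared distance between the two means is at most $2v\,\mathrm{KL}(\mu\|\pi)$. If $\mu$ has a positive locally Lipschitz density, then
$$\mathrm{KL}(\mu\|\pi)\le\tfrac v2\,\mathbb E_\mu\|\nabla\log(\mu/\pi)\|^2 .$$
Each coordinate has variance at most $v$ under $\pi$.

**(F2)** For locally Lipschitz $\varphi$ of polynomial growth, $\operatorname{Var}\varphi(g)\le\mathbb E\|\nabla\varphi(g)\|^2$. Applying this to $\varphi-\mathbb E\varphi$ and to its square gives
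$$\big(\mathbb E|\varphi(g)-\mathbb E\varphi(g)|^4\big)^{1/4}\le3\big(\mathbb E\|\nabla\varphi(g)\|^4\big)^{1/4}.$$
If $\varphi$ is $\ell$-Lipschitz, then $\mathbb P(|\varphi(g)-\mathbb E\varphi(g)|\ge t)\le2e^{-t^2/(2\ell^2)}$.

**(F3)** For independent $g,g'$, the Hermite expansion gives
$$\operatorname{Var}\big(\mathbb E[\varphi(\sqrt\alpha g+\sqrt{1-\alpha}g')\mid g]\big)\le\alpha\operatorname{Var}\varphi(g).$$

The usual derivation of exponential tails from the Poincaré inequality gives a bound proportional to the variance. We need this form in order to sum over coordinates.

**Lemma A.1.** *If $Z$ is a centered $1$-Lipschitz function of $g$, then $\mathbb E(|Z|-2k)_+^2\le3^{-k}\mathbb EZ^2$ for all integers $k\ge0$.*

*Proof.* Put $a(t)=\mathbb E(|Z|-t)_+^2$. For $t\ge2$, let $P=\mathbb P(|Z|>t)$. Then $P\le\frac14$ because $\mathbb EZ^2\le1$. The variance of $(|Z|-t)_+$ is at most $P$ by (F2), and its squared mean is at most $Pa(t)$ by Cauchy–Schwarz. Thus $a(t)\le\frac43P$. Since $P\le a(t-2)/4$, we get $a(t)\le a(t-2)/3$. ∎

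*Proof of Lemma 2.1.* Part (a) is immediate. The vector $H\lambda+rg$ is centered and has second moment at most $3H^2d$, which gives (b) and (c).

Smoothness implies $\|\nabla f\|^2\le2L(f-f_*)$. Under the hypothesis of (d), $\sqrt{f-f_*}$ is therefore $\sqrt{sL/2}$-Lipschitz in $\ell_\infty$. Finally, $\mathbb E\|H\lambda+rg\|_\infty^2\le CH^2\log^2(2d)$. ∎

### A.2 Proof of Lemma 3.1

Let $\bar p(y)$ be the mean of $p_y$. Integration by parts gives $\mathbb E_{p_y}[\operatorname{sgn}(x_i)/H+(x_i-y_i)/h^2]=0$. Hence
$$\|\bar p(y)-y\|_\infty\le h^2/H=\eta LH.\tag{4}$$
By (4) and (F1), $\mathbb E\|x_{t+1}-y_t\|^2<\infty$, so all $x_t$ are square-integrable.

**Step 1: Entropy.** Let $\gamma$ be the law of $x_1$. Define the probability measure
$$\Pi(dx,dy)=Z^{-1}\gamma(dx)\,N(dy;x,h^2I)\,e^{-\beta(F(y)-f_*)},$$
where $Z\le1$ because $F\ge f_*$. Its conditional laws are $\pi_x$ and $p_y$. Call its marginals $\Pi^X$ and $\Pi^Y$, and set $K_t=\mathrm{KL}(\mathrm{law}(x_t)\|\Pi^X)$. By Jensen's inequality,
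$$K_1=\log Z-\mathbb E\log\mathbb E\big[e^{-\beta(F(x_1+hg)-f_*)}\mid x_1\big]\le\beta\Delta_F .$$

Expand $\mathrm{KL}(\mathrm{law}(x_t,y_t)\|\Pi)$ by the chain rule in both orders:
$$K_t+\mathbb E\,\mathrm{KL}(q_{x_t}\|\pi_{x_t})=\mathrm{KL}(\mathrm{law}(y_t)\|\Pi^Y)+\mathbb E\,\mathrm{KL}(\mathrm{law}(x_t\mid y_t)\|p_{y_t}).$$
We bound three of these terms.

- Since $\beta L\le1/(2h^2)$, (F1) applies to $\pi_x$ with $v=2h^2$. The second term on the left is at most $h^2\beta^2\mathbb E\|\delta_t\|^2=\beta\eta\,\mathbb E\|\delta_t\|^2$.
- The first term on the right is at least $K_{t+1}$, by data processing.
- Let $u_t=(\mathbb E[x_t\mid y_t]-\bar p(y_t))/\eta$. By (F1) for $p_y$ with $v=h^2$, the last term is at least $\frac{\beta\eta}2\mathbb E\|u_t\|^2$.

By induction all terms are finite. Summing over $t$ gives
$$\sum_t\mathbb E\|u_t\|^2\le\frac{2\Delta_F}\eta+2\sum_t\mathbb E\|\delta_t\|^2.\tag{5}$$

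**Step 2: Thresholds.** Fix $t$. Let $v_j(y)=S_{2jLH}(\nabla F(y))$ and $a_j=\mathbb E\|v_j(y_t)\|^2$. Each $v_j$ is Lipschitz. For $j\ge1$ and almost every $y$,
$$\operatorname{div}v_j\le L\cdot\#\{i:|\partial_iF|\ge2jLH\}\le\frac{L\|v_{j-1}\|^2}{4L^2H^2}=\frac\beta4\|v_{j-1}\|^2.\tag{6}$$

By (2), $\nabla\log q_{x_t}(y_t)$ is square-integrable. So, almost surely, $v_jq_{x_t}$ and its weak derivatives are integrable. Integration by parts gives
$$\mathbb E\langle v_j(y_t),\nabla\log q_{x_t}(y_t)\rangle=-\mathbb E\operatorname{div}v_j(y_t).$$
Take the inner product of (2) with $v_j(y_t)$, and condition on $y_t$ in the term containing $x_t-y_t$. With all fields evaluated at $y_t$,
$$\mathbb E\langle v_j,\nabla F\rangle=\frac1\beta\mathbb E\operatorname{div}v_j+\mathbb E\langle v_j,\delta_t+u_t\rangle+\frac1\eta\mathbb E\langle v_j,\bar p(y_t)-y_t\rangle .$$
The left side equals $a_j+2jLH\,\mathbb E\|v_j\|_1$. By (4), the last term on the right is at most $LH\,\mathbb E\|v_j\|_1$. Using (6) and Young's inequality,
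$$a_j\le\tfrac14a_{j-1}+\tfrac12a_j+\tfrac12\mathbb E\|\delta_t+u_t\|^2 .$$
Thus $a_j\le\frac12a_{j-1}+\mathbb E\|\delta_t+u_t\|^2$. Iterating,
$$a_k\le2^{-k}a_0+4\mathbb E\|\delta_t\|^2+4\mathbb E\|u_t\|^2 .$$
Average over $t$ and apply (5). ∎

### A.3 Proof of Lemma 3.2

Let $\gamma_d=N(0,I)$, and let $\mu_q$ be the law of $g$ given $Q=q$. For each of the countably many values $q$, couple $\mu_q$ optimally with $\gamma_d$. This defines a vector $g'$ whose law given $Q$ is always $\gamma_d$. Hence $g'$ is independent of $Q$, and $w=Q(g-g')$ has mean $\mathbb E[Qg]$.

Let $P_q=\mathbb P(Q=q\mid\zeta)$. The law of $g$ given $\zeta$ and $Q=q$ has density at most $1/P_q$ with respect to $\gamma_d$. By (F1) and convexity of relative entropy,
$$\mathbb E\|w\|^2\le2\sum_qq^2\,\mathbb P(Q=q)\,\mathrm{KL}(\mu_q\|\gamma_d)\le2\,\mathbb E\sum_qq^2P_q\log\frac1{P_q}.$$
Write $M_\zeta^4=\mathbb E[Q^4\mid\zeta]$, so that $P_q\le\min\{1,M_\zeta^4/q^4\}$. Since $P\log(1/P)\le\frac4eP^{3/4}$, the inner sum is at most
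$$\frac4e\Big(\sum_{|q|\le M_\zeta}q^2+\sum_{|q|>M_\zeta}\frac{M_\zeta^3}{|q|}\Big)\le\frac4e\Big(\frac83+4\Big)M_\zeta^2\le10M_\zeta^2 .\qquad∎$$

### A.4 Proof of Lemma 3.3

Fix $x$. Write $G=G(x)$, $\bar v=\nabla f_H(x)$ and $b=h/\sqrt3$. Note that $\|\bar v\|\le G$.

**One oracle call.** Unbiased rounding and Gaussian integration by parts give
$$\mathbb E[Qg]=\mathbb E[Dg]=\mathbb E[f(x+Hg)g]/H=\bar v .$$
The function $g\mapsto\|\nabla f(x+Hg)\|$ is $LH$-Lipschitz, so by (F2) its $L^4$ norm is at most $G+3LH$. Now apply (F2) to $f$ and to $\tilde f(\cdot;\zeta)-f$ at $x\pm Hg$. The means cancel in the difference, so
$$(\mathbb E[D^4\mid\zeta])^{1/4}\le3(G+3LH)+3\ell(\zeta)+\sigma_0/H .$$
Since $|Q|\le2|D|$, Lemma 3.2 applies with $M^2\le C(G^2+V^2)$. Also $\mathbb EQ^2\le M^2$.

**Number of queries.** Let $Z_i=\eta^2Q_i^2/b^2$ and $z=\mathbb EZ_1\le3\alpha M^2/(L^2H^2)$. A batch of size $m$ is rejected only if $\sum_i\min\{Z_i,m^2\}\ge m^2$. By Markov's inequality for the square of this sum, the rejection probability is at most
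$$\min\{1,z^2/m^2\}+m^{-3}\,\mathbb E\min\{Z_1,m^2\}^2 .$$
A rejection causes $2m$ further calls. Over the geometric sequence of batch sizes,
$$\sum_m2m\min\{1,z^2/m^2\}\le8z,\qquad\sum_m2\min\{Z_1^2/m^2,m^2\}\le6Z_1 .$$
The expected number of calls is therefore at most $m_0+14z$. In particular, the algorithm stops almost surely.

**Decomposition of the output.** Generate all batches in advance, and apply Lemma 3.2 independently to each call. Let $w^{(m)}$ be the average of $Q_i(g_i-g_i')$ over the batch of size $m$, and let $w$ be this average for the accepted batch. Whichever batch is accepted,
$$\mathcal E:=\mathbb E\|w-\bar v\|^2\le\sum_m\mathbb E\|w^{(m)}-\bar v\|^2\le40M^2/m_0 .$$

Realize the added noise as $\sqrt{b^2-\Sigma}\,\xi_0+b\xi_2+b\xi_3$, with fresh independent Gaussians. Define $\xi_1$ by
$$b\xi_1=-\frac\eta m\sum_iQ_ig_i'+\sqrt{b^2-\Sigma}\,\xi_0 .$$
Given all the $Q_i$, the accepted batch is determined and the $g_i'$ are independent standard Gaussians. Hence $\xi_1$ is standard Gaussian. With $\bar y=x-\eta\bar v$,
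$$y=\bar y-\eta(w-\bar v)+b\xi_1+b\xi_2+b\xi_3.\tag{7}$$
Here $w$ may depend on $\xi_1$, but $\xi_2$ and $\xi_3$ are independent of $(w,\xi_1)$. In particular, $q_x$ is smooth and positive.

**The score.** Let $B=y-b\xi_3$. Conditioning on $(w,\xi_1)$ and using joint convexity of relative entropy,
$$\mathrm{KL}\big(\mathrm{law}(B)\,\|\,N(\bar y,2b^2I)\big)\le\frac{\eta^2\mathcal E}{2b^2}.$$
If $B$ had the law $N(\bar y,2b^2I)$, its law given $y$ would be $N(\bar y+\frac23(y-\bar y),\frac23b^2I)$. By the chain rule, the expected relative entropy of the true conditional law with respect to this one obeys the same bound. Then (F1) gives
$$\mathbb E\big\|\mathbb E[B\mid y]-\bar y-\tfrac23(y-\bar y)\big\|^2\le\eta^2\mathcal E .$$
Differentiating the Gaussian convolution gives $\nabla\log q_x(y)=(\mathbb E[B\mid y]-y)/b^2$. Since $\beta b^2=\eta/3$, equation (2) becomes
$$\delta(x,y)=\frac3\eta\Big(\mathbb E[B\mid y]-\bar y-\tfrac23(y-\bar y)\Big)+\nabla F(y)-\bar v .$$
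Therefore $\mathbb E\|\delta\|^2\le18\mathcal E+2\mathbb E\|\nabla F(y)-\bar v\|^2$.

**The gradient.** By (7), $y=x+h\xi-\eta w$ for a standard Gaussian $\xi$. Applying (F3) to each coordinate of $\nabla f(x+H\cdot)$ gives $\mathbb E\|\nabla F(x+h\xi)-\bar v\|^2\le\alpha G^2$. Since $F$ is $L$-smooth and $\eta L=\alpha\le\frac12$,
$$\mathbb E\|\nabla F(y)-\bar v\|^2\le2\alpha G^2+2\alpha^2\mathbb E\|w\|^2\le4\alpha G^2+\mathcal E .$$
Combining the last three bounds on $\mathcal E$, $\delta$ and $\nabla F(y)$ proves the lemma. ∎

### A.5 Proof of Theorem 4.1

The function $G$ grows at most linearly. By (4), (7) and induction, all $x_t$ and $y_t$ are square-integrable, and by Lemma 3.3 so is $\delta_t$. Hence $\Gamma^2=\frac1T\sum_t\mathbb EG(x_t)^2$ is finite. The query bound follows by summing the bound in Lemma 3.3.

With $F=f_{\sqrt{1-\alpha}H}$, we have $\Delta_F=\mathbb Ef(x_1+Hg)-f_*\le\Delta(H)$. By (1),
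$$\|S_{4kLH}(\nabla f(\hat x))\|\le\|S_{2kLH}(\nabla F(y_\tau))\|+\|\nabla f_H(x_\tau)-\nabla F(y_\tau)\|+\|S_{2kLH}(\nabla f(\hat x)-\nabla f_H(x_\tau))\| .$$
Let $R=\alpha\Gamma^2+V^2/m_0$. We bound the second moment of each term on the right.

*Second term.* By Lemma 3.3 and $m_0\ge1/\alpha$, its second moment is at most $CR$. The same bound holds for $\mathbb E\|\delta_\tau\|^2$.

*First term.* The previous bound gives $\mathbb E\|\nabla F(y_\tau)\|^2\le2\Gamma^2+CR$. Since $2^{-k}\le\alpha$, Lemma 3.1 bounds the second moment by $8L\Delta(H)/(\alpha T)+CR$.

*Third term.* Given $x_\tau$, each coordinate of $\nabla f(x_\tau+Hg)-\nabla f_H(x_\tau)$ is a centered $LH$-Lipschitz function of $g$. Summing Lemma A.1 over coordinates bounds the second moment by $3^{-k}\Gamma^2\le\alpha\Gamma^2$. ∎

### A.6 Proof of Theorem 4.2

Take
$$T=\Big\lceil\frac{L\Delta}{\alpha^2\varepsilon^2}\Big\rceil,\qquad m_0=\Big\lceil\frac{1+V^2/\varepsilon^2}\alpha\Big\rceil,\qquad\theta=4kLH=\frac{\sqrt\rho\,\varepsilon}{4\sqrt s}.$$
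If $|I|=s$, then $\|u_I\|\le\|S_\theta(u)\|+\theta\sqrt s$ for every vector $u$. Assumption 1 and Theorem 4.1 give
$$\rho\Gamma^2\le2\mathbb E\|S_\theta(\nabla f(\hat x))\|^2+2s\theta^2\le2C_0\alpha(2\varepsilon^2+\Gamma^2)+\frac{\rho\varepsilon^2}8=\frac\rho8(3\varepsilon^2+\Gamma^2).$$
Since $\Gamma$ is finite, $\Gamma^2\le\varepsilon^2$. The query bound of Theorem 4.1 is then at most
$$C\,\frac{L\Delta}{\rho^2\varepsilon^2}\Big(\frac1\rho+sk^2\Big)\Big(1+\frac{\sigma_1^2}{\varepsilon^2}+\frac{sk^2L^2\sigma_0^2}{\rho\,\varepsilon^4}\Big),$$
where $k=O(\log(2/\rho))$. ∎

### A.7 Proof of Theorem 4.3

**(a)** We have $\|\nabla f\|^2\le G_*^2:=2L\Delta$ everywhere. We may assume $\varepsilon\le G_*$, since otherwise any point will do. For every vector $u$,
$$\|u\|_p\le\|S_\theta(u)\|+\theta^{1-2/p}\|u\|^{2/p}.$$
Take $\alpha=\varepsilon^2/(12C_0G_*^2)$, and choose $H$ so that $\theta=4kLH$ satisfies $\theta^{1-2/p}G_*^{2/p}=\varepsilon/2$. Set
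$$T=\Big\lceil\frac{12C_0L\Delta}{\alpha\varepsilon^2}\Big\rceil,\qquad m_0=\Big\lceil\frac1\alpha+\frac{12C_0V^2}{\varepsilon^2}\Big\rceil.$$
Theorem 4.1 gives $\mathbb E\|S_\theta(\nabla f(\hat x))\|^2\le\varepsilon^2/4$, and hence $\mathbb E\|\nabla f(\hat x)\|_p^2\le\varepsilon^2$. Since $\Gamma\le G_*$, the query bound of that theorem is polynomial in the stated parameters and does not involve $d$.

**(b)** Take $F=f$ and
$$k=\Big\lceil\log_2\frac{2^{11}L_0^2}{\varepsilon^2}\Big\rceil,\qquad H=\frac\varepsilon{4kL},\qquad\alpha=\frac{L^2H^2}{4kL_0^2},\qquad T=\Big\lceil\frac{64L\Delta}{\alpha\varepsilon^2}\Big\rceil .$$
Implement $\mathrm{Step}(x)$ by repeating the following trial until it accepts. The trial uses the Poisson estimator of Beskos et al. (2006).

1. Draw $y=x+hg$ and $J\sim\mathrm{Poisson}(2)$.
2. For each $j\le J$, use a fresh $g_j$ and one oracle call to compute $W_j=\beta\big(\tilde f(x+hg_j;\zeta_j)-\tilde f(y;\zeta_j)\big)$. Let $\bar W_j=W_j-S_1(W_j)\in[-1,1]$.
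3. Accept $y$ with probability $\prod_{j\le J}\frac{1+\bar W_j}2$.

Let $\chi(y)=\mathbb E[\bar W_1\mid y]\in[-1,1]$. Given $y$, the trial accepts with probability $e^{\chi(y)-1}\ge e^{-2}$. A step therefore uses $O(1)$ queries in expectation. Its output density $q_x$ is proportional to $e^\chi$ times the density of $N(x,h^2I)$, so it is at most $e^2$ times that density. The function $\chi$ is Lipschitz.

Since $\mathbb E[W_1\mid y]=\beta(f_h(x)-f(y))$,
$$\log\frac{q_x(y)}{\pi_x(y)}=-\mathbb E[S_1(W_1)\mid y]+\text{const}.$$
The variable $W_1$ is $\beta L_0$-Lipschitz in $y$, and $S_1$ vanishes on $[-1,1]$. Bounding difference quotients gives $\|\delta(x,y)\|\le L_0\,\mathbb P(|W_1|\ge1\mid y)$ for almost every $y$.

Under the proposal, and given $\zeta_1$, the variable $W_1$ is a centered function of $(g,g_1)$ with Lipschitz constant $\sqrt2\beta hL_0=(2k)^{-1/2}$. By (F2), $\mathbb P(|W_1|\ge1)\le2e^{-k}$. Consequently $\mathbb E\|\delta_t\|^2\le2e^{2-k}L_0^2$.

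Output $\hat x=y_\tau$. Since $2kLH=\varepsilon/2$, $\Delta_F\le\Delta$ and $\|\nabla f\|\le L_0$, Lemma 3.1 gives
$$\mathbb E\|S_{\varepsilon/2}(\nabla f(\hat x))\|^2\le\varepsilon^2/8+(1+24e^2)2^{-k}L_0^2\le\varepsilon^2/4 .$$
The inequality $\|u\|_\infty\le\varepsilon/2+\|S_{\varepsilon/2}(u)\|$ now gives the accuracy claim. The expected number of queries is $O(T)=O(k^3L\Delta L_0^2/\varepsilon^4)$. ∎

### A.8 Proof of Theorem 5.1

Write $\langle u\rangle=\sqrt{1+\|u\|^2}$. Constants in this proof may depend on $\rho$. We count the output as a final query.

**Step 1: A hidden path in the plane.** Let $n\ge2$ and $R=100n$. Set $p_0=0$, and let $p_1,\dots,p_n$ be independent and uniform on $[0,R]$. Define $p(t)=0$ for $t\le0$, $p(t)=p_n$ for $t\ge n$, and
$$p(i+u)=p_i+(p_{i+1}-p_i)(3u^2-2u^3),\qquad0\le i<n,\quad u\in[0,1].$$
Then $|p'|\le1.5R$, and $p'$ is $6R$-Lipschitz. For $(t,w)\in\mathbb R^2$, put
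$$\phi=\big(1-(w-p(t))^2\big)_+^2,\qquad B=\langle t+2\rangle+\frac{\langle w\rangle}{15R}+2R,\qquad U=\langle t-n-1\rangle,$$
$$\Psi=(1-\phi)B+\phi U .$$
We have $B-U\ge R$ everywhere, and $B-U\le4R$ where $\phi>0$. The function $\Psi$ is nonnegative, $O(R^2)$-Lipschitz and $O(R^3)$-smooth, and $\Psi(0)\le R$.

*Claim 1. If $\|\nabla\Psi(t,w)\|\le\frac1{100R}$, then $t>n$ and $|w-p(t)|<1$.*

The identity
$$\partial_w\Psi=(1-\phi)\partial_wB-(B-U)\partial_w\phi\tag{8}$$
gives $|\partial_w\phi|\le1/R$. Since $(\partial_w\phi)^2=16\phi(1-\sqrt\phi)\ge8\phi(1-\phi)$, either $\phi\ge0.99$ or $\phi\le0.01$.

Let $\partial=\partial_t+p'(t)\partial_w$. Then $\partial\phi=0$, and
$$\partial\Psi=(1-\phi)\partial B+\phi U',\qquad|\partial\Psi|\le0.02,\qquad\Big|\partial B-\frac{t+2}{\langle t+2\rangle}\Big|\le0.1 .$$
There are three cases.

- If $\phi\ge0.99$, then $|U'|<0.04$. So $t>n$, and the conclusion holds.
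- If $\phi\le0.01$ and $t\ge-1$, then $\partial\Psi\ge0.99\cdot0.6-0.01$, a contradiction.
- If $\phi\le0.01$ and $t<-1$, then $p(t)=0$ and $|w|\ge0.9$. Neither term of (8) has sign opposite to $w$. So $|\partial_w\Psi|\ge0.99\cdot0.66/(15R)$, again a contradiction.

*Claim 2. An algorithm making $N<n$ exact queries to $\Psi$ queries a point as in Claim 1 with probability at most $0.04$.*

Consider a modified run in which the $i$-th query $(t_i,w_i)$ is answered by $\Psi$ if $t_i\le i$, and by $B$ otherwise. In this run the $i$-th query is independent of $p_i,\dots,p_n$.

For fixed $t>i$, $p(t)$ is a convex combination of at most two of these variables, so its density is at most $2/R$. The event $\{t_i>i,\ |w_i-p(t_i)|<1\}$ therefore has probability at most $4/R$. If none of these $N$ events occurs, the true and modified runs agree, and no query satisfies the conclusion of Claim 1. A union bound proves Claim 2.

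Now rescale: for $x\in\mathbb R^d$, let $P(x)=100R^5\,\Psi(x_1/R^4,x_2/R^4)$. Then $P$ is nonnegative and $O(1)$-smooth. For a deterministic $\Lambda=\Theta(n^3)$ with $\Lambda\ge1$, it is $\Lambda$-Lipschitz and $P(0)\le\Lambda^2$. By Claim 2, fewer than $n$ queries to $P$ find a point with $\|\nabla P\|\le1$ with probability at most $0.04$.

**Step 2: A hidden cone.** Let $\kappa=\sqrt{1-\rho}/2$. Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{u_+,1\}$. For $j\in\{3,\dots,d\}$, let $a_j(x)=\kappa\langle x\rangle-x_j$, and let $a_0(x)=\kappa\langle x\rangle$. For these $j$ and for $j=0$, set
$$A_j=\frac{4\Lambda^2}\kappa\,\psi\Big(\frac{a_j}\Lambda\Big),\qquad f^{(j)}=A_j-\Lambda^2\psi\Big(\frac{A_j-P}{\Lambda^2}\Big).$$
Thus $f^{(j)}$ is a smoothed minimum of $A_j$ and $P$. We check the assumptions for $j\ge3$.

*Gap.* We have $0\le\min\{A_j,P\}\le f^{(j)}\le A_j$, and $A_j(0)=2\kappa\le1$.

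*Regularity.* The function $A_j$ is $O(\Lambda)$-Lipschitz. It is $O(1)$-smooth because $|a_j|\le2\langle x\rangle$ and $\|\nabla^2a_j\|\le\kappa/\langle x\rangle$. Almost everywhere, $\nabla^2f^{(j)}$ is a convex combination of $\nabla^2A_j$ and $\nabla^2P$, plus a term of norm at most $\|\nabla A_j-\nabla P\|^2/\Lambda^2=O(1)$. So $f^{(j)}$ is $O(1)$-smooth and $O(\Lambda)$-Lipschitz.

*Sparsity.* Let $\omega=\psi'((A_j-P)/\Lambda^2)\in[0,1]$ and $\mu=(1-\omega)\frac4\kappa\min\{(a_j)_+,\Lambda\}$. With $\mathbf e_j$ the $j$-th basis vector,
$$\nabla f^{(j)}=\mu\Big(\frac{\kappa x}{\langle x\rangle}-\mathbf e_j\Big)+\omega\nabla P.\tag{9}$$
Coordinate $j$ has magnitude at least $\mu/2$. The coordinates outside $\{1,2,j\}$ have total norm at most $\kappa\mu$. They therefore carry at most a fraction $4\kappa^2=1-\rho$ of the squared norm, which is Assumption 1 with $s=3$.

Let $\mathcal C_j=\{x:x_j\ge\kappa\langle x\rangle/2\}$. Each point lies in at most $4/\kappa^2$ of these sets. We need two properties of points outside $\mathcal C_j$.

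(i) *If $x\notin\mathcal C_j$ and $\|\nabla f^{(j)}(x)\|\le\frac14$, then $\|\nabla P(x)\|\le1$.*

Indeed, $\mu\le\frac12$ and $a_j\ge\kappa/2$, so $\omega\ge\frac34$. The first two coordinates of (9) then give $\frac34\|\nabla P\|\le\frac14+\kappa\mu\le\frac12$.

(ii) *For every $x$,*
$$\sum_{j:\,x\notin\mathcal C_j}\big(f^{(j)}(x)-f^{(0)}(x)\big)^2\le144\Lambda^4/\kappa^4 .$$

If $\langle x\rangle\ge3\Lambda/\kappa$ and $x\notin\mathcal C_j$, then both $A_j$ and $A_0$ are at least
$$2\Lambda\langle x\rangle-2\Lambda^2/\kappa\ge\Lambda\langle x\rangle+2\Lambda^2\ge P+\Lambda^2 .$$
In that case $f^{(j)}=f^{(0)}=P+\Lambda^2/2$. If $\langle x\rangle<3\Lambda/\kappa$, use $|f^{(j)}-f^{(0)}|\le|A_j-A_0|\le4\Lambda|x_j|/\kappa$ and sum the squares.

**Step 3: Indistinguishability.** Fix an algorithm with $N<n$ queries. Let $\mathbb P_j$ be the joint law of the path and the noisy transcript under $f^{(j)}$. Let $\bar{\mathbb P}_j$ be this law when $f^{(j)}$ is replaced by $f^{(0)}$ on $\mathcal C_j$.

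Let $E_j$ be the event that no query lies in $\mathcal C_j$ and that $\|\nabla P(\hat x)\|>1$. The two runs agree until a query enters $\mathcal C_j$, so $\mathbb P_j(E_j)=\bar{\mathbb P}_j(E_j)$.

A query to $f^{(0)}$ can be simulated by one query to $P$. Averaging over $j\ge3$, Step 1 gives
$$\operatorname{avg}_j\mathbb P_0(E_j)\ge0.96-\frac{4N}{\kappa^2(d-2)}.$$
By (ii) and the chain rule,
$$\operatorname{avg}_j\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P}_j)\le\frac{72N\Lambda^4}{\kappa^4(d-2)}=O(n^{13}/d).$$
Take $n=\lfloor c'd^{1/13}\rfloor$ with $c'$ small. Pinsker's inequality gives $\operatorname{avg}_j\mathbb P_j(E_j)\ge\frac12$. So for some $j$ and some fixed path, $E_j$ has probability at least $\frac12$. On $E_j$, property (i) forces $\|\nabla f^{(j)}(\hat x)\|>\frac14$. ∎

### A.9 Proof of Proposition 5.2

Let $A=8\varepsilon^2/L$ and $r=\sqrt{Ls/A}$. For $\omega\in\{0,1\}^s$, define
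$$f^\omega(x)=\frac As\sum_{i\le s}\cos\Big(rx_i+\frac\pi2\omega_i\Big).$$
This function is $L$-smooth, its range has length $2A$, and
$$\|\nabla f^\omega(x)\|^2=\frac{8\varepsilon^2}s\sum_{i\le s}\sin^2\Big(rx_i+\frac\pi2\omega_i\Big)\le8\varepsilon^2 .$$

Flipping one bit of $\omega$ changes $f^\omega$ by at most $2A/s$. Consider an algorithm with at most $N_0=s^2\sigma_0^2/(4A^2)$ queries. Its transcripts for two such neighbors have relative entropy at most $\frac12$, and hence total variation distance at most $\frac12$.

Because $\sin^2+\cos^2=1$, the expectations of the $i$-th summand under the two values of $\omega_i$ add up to at least $\frac12$. Averaging over $\omega$ gives $\mathbb E\|\nabla f^\omega(\hat x)\|^2\ge2\varepsilon^2$.

Finally, suppose an algorithm achieves accuracy $\varepsilon^2$ with at most $N_0/9$ expected queries on every instance. Stop it before it exceeds $N_0$ queries. By Markov's inequality this adds at most $8\varepsilon^2/9$ to the expected squared gradient norm, which contradicts the bound above. Since $N_0=s^2L^2\sigma_0^2/(256\varepsilon^4)$, the proposition follows. ∎
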